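# An Exact Threshold for Competitive Aggregation in Telemetry-Driven Federated Learning with Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning over live network telemetry must decide when local changes justify a global aggregation. We study this decision for $M\ge2$ sites whose losses on $\mathbb R^d$ are smooth and strongly convex with condition number $\kappa$, and drift arbitrarily. The cost is the number of aggregations. The benchmark is the best event-driven trigger for the input at hand that keeps the global model $\varepsilon$-optimal on every input, while the online protocol must stay $\beta\varepsilon$-optimal. We prove an exact threshold at $\beta^\ast=1+(M-1)\kappa$. For every fixed $\beta<\beta^\ast$, the competitive ratio grows exponentially in $d$, even with randomization. For $\beta=(1+\delta)\beta^\ast$ with $\delta\in(0,1]$, a deterministic trigger based on local duality gaps has ratio $O(\kappa M/\delta^3)$ in every dimension. We also show how to avoid the large accuracy loss against any fixed countable pool of such triggers. A deterministic vote is $(1+\delta)\varepsilon$-optimal and $O(\kappa/\delta)$-competitive with each member, up to an additive term that depends on the member. This order is optimal for deterministic protocols when $M\ge\kappa/\delta\ge2$.**

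***Index Terms*—Federated Learning, Network Telemetry, Event-Triggered Aggregation, Competitive Analysis**

## I. Introduction

In-Band Network Telemetry (INT) gives each site of a distributed network a continuous record of its own switches. Federated learning turns these records into a shared model without pooling them. The records keep changing, so the model must be refreshed, and each refresh uses the wide-area network.

Jin et al. [1] formulated the joint control of INT and federated learning as an online problem. They aim to train only when the telemetry has changed enough, to preserve the quality of the model, and to be competitive with the offline optimum. They represent the first two goals by a threshold on consecutive measurements and a quota of aggregations. We ask the question behind these proxies. *If the error of the deployed model is itself the constraint, can an online trigger compete with the best trigger in hindsight?* Three difficulties arise.

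First, the error is global and the evidence is local. A large change at one site may be harmless alone and harmful when other sites change in the same way.

Second, the best trigger in hindsight may tolerate an arbitrarily complicated set of changes at each site. An online trigger must discover these sets while remaining correct.

Third, the target moves. What a site can safely ignore depends on the deployed model, which must be chosen online too.

Earlier work does not answer the question. Geometric monitoring [2–4] and adaptive model averaging [5–7] provide triggers, but no competitive ratio against the best trigger for the input. Competitive ratios are known for one observer [8], for reallocating a scalar budget [9], and for order relations [10, 11]. The ratio in [1] depends on the range of the per-interval costs and concerns the proxies.

In this paper, we first model the aggregation decision for smooth strongly convex losses and characterize the offline optimum. We charge one unit per aggregation. Flow selection, resource provisioning and message lengths are outside the model.

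We then design three triggers and prove lower bounds, as listed in Table I. The main result is that the accuracy factor needed for a dimension-free ratio has the exact threshold
$$\beta^\ast=1+(M-1)\kappa .$$
The upper bound rests on a structural fact. Any local safety conditions, however complicated, can be replaced by one duality-gap test per site at a loss of at most $\beta^\ast$ in accuracy. The lower bound shows that no online mechanism has a smaller threshold.

Finally, we show that the exponential barrier comes from the benchmark's unlimited freedom to fit the input. Against any countable pool of triggers fixed in advance, a weighted vote has a ratio independent of $M$ and $d$, with almost no loss in accuracy.

TABLE I: Results for $\delta\in(0,1]$ (deterministic protocols unless stated)

| Benchmark | Accuracy factor $\beta$ | Competitive ratio |
|---|---|---|
| Offline optimum | $1\le\beta<\beta^\ast$ | Exponential in $d$, even if randomized |
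| Offline optimum | $36\kappa\le\beta\le\kappa M/5$ | $e^{\Theta(\kappa d/\beta)}$, up to factors polynomial in $\kappa,M$ |
| Offline optimum | $(1+\delta)\beta^\ast$ | At most $200\kappa M/\delta^3$; at least $M/2-1$ if $d\ge M$ |
| Each trigger in a countable pool, with a trigger-dependent additive term | $1+\delta$ | $O(\kappa/\delta)$; tight if $M\ge\kappa/\delta\ge2$ |

## II. System Model and Problem Formulation

### A. Motivating Example

Let site $i$ summarize its recent queue lengths by $x_i\in\mathbb R^d$ and use the loss $\frac12\|w-x_i\|^2$. Start with all $x_i=0$ and the model $w=0$. Now let each site see a burst of norm $\rho$. If the bursts are parallel, the model has excess loss $\rho^2/2$. If they are orthogonal, it has excess loss $\rho^2/(2M)$.

A site cannot tell these cases apart. A trigger designed in hindsight can, because it knows which directions occur at which site. Since $\mathbb R^d$ contains exponentially many nearly orthogonal directions, learning them one at a time is expensive. The factor $M$ in this example is $\beta^\ast$ for $\kappa=1$.

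### B. System Settings and Models

**Telemetry and Losses:** There are $M\ge2$ sites and one server. Let $\mathcal F$ be the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. In slot $t=1,\dots,T$, the telemetry of site $i$ defines a loss $f_{i,t}\in\mathcal F$, such as a regularized regression loss on a window of bounded INT records. The *input* is the collection of these losses, and it is arbitrary.

**Model Quality:** For $F\in\mathcal F$, write
$$\operatorname{gap}(F,w)=F(w)-\min_vF(v).$$
A *profile* is a tuple $f=(f_1,\dots,f_M)\in\mathcal F^M$, and $\operatorname{gap}(f,w)$ is the gap of its average. The profile in slot $t$ is $f_t$, with average $F_t$.

**Control Decisions:** In each slot, each site may raise an *alarm*, based on its own history and on earlier aggregations. The server may also *call* an aggregation, for example on a timer. An alarm or a call causes an aggregation, in which all parties may exchange any information. Otherwise nothing is exchanged. The server then deploys a model $w_t$. Slot 1 always has an aggregation.

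**System Cost:** The cost of a protocol is the number of slots with an aggregation. If aggregation prices vary within $[1,P]$, our upper bounds hold with an extra factor $P$.

**System Constraint:** A deterministic protocol is *$\varepsilon$-safe* if $\operatorname{gap}(f_t,w_t)\le\varepsilon$ for every input and slot. For a randomized protocol we require this only with probability $2/3$, for each fixed input and slot.

### C. Problem Formulation

**Rules:** Fix $\varepsilon>0$. A *rule* is a deterministic $\varepsilon$-safe protocol that is event-driven: a site whose loss is unchanged since the previous slot raises no alarm. Rules may use timers and unlimited memory. The simplest is the *exact rule*, which alarms at every change and deploys the minimizer.

**Offline Optimum:** A *certificate* is a model $w$ together with zones $Z_1,\dots,Z_M\subseteq\mathcal F$ such that
$$\operatorname{gap}(f,w)\le\varepsilon\quad\text{for all } f\in Z_1\times\dots\times Z_M .$$
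These are the safe zones of geometric monitoring [3], with no restriction on shape. An interval of slots is *certified* if one certificate contains all its profiles. Let $\mathrm{OPT}$ be the least number of certified intervals that partition $\{1,\dots,T\}$.

Lemma 1 shows that $\mathrm{OPT}$ is the cost of the best rule for the input. Competing with it is therefore a form of instance optimality [12].

**Algorithmic Goal:** A protocol has *ratio $r$ at accuracy $\beta\ge1$* if it is $\beta\varepsilon$-safe and its expected cost is at most $r\cdot\mathrm{OPT}+r_0$ on every input. The constant $r_0$ may depend on all parameters, but not on the input or its length. We ask for which $\beta$ the ratio can be independent of $d$.

## III. Algorithm Design

**Preliminaries:** For $f\in\mathcal F$, let $f^*$ be its convex conjugate and let $v_f(c)$ minimize $f-\langle c,\cdot\rangle$. The *local duality gap* is
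$$D(f;w,c)=\operatorname{gap}(f-\langle c,\cdot\rangle,w)=f(w)+f^*(c)-\langle c,w\rangle .$$
Let $\mathcal Z$ be the space of tuples $z=(w,c_1,\dots,c_M)$ with $\sum_ic_i=0$. For a profile $f$ and $z\in\mathcal Z$, define
$$\psi_f(z)=\frac1M\sum_iD(f_i;w,c_i)=\frac1M\sum_i\big(f_i(w)+f_i^*(c_i)\big).$$
The linear terms cancel, and the minimum of a sum is at least the sum of the minima. Hence
$$\operatorname{gap}(f,w)\le\psi_f(z).\tag{1}$$
Duality gaps are established accuracy certificates in distributed learning [13], and local versions appear in [14].

**Algorithm Overview:** Algorithm 1 works above the threshold. Algorithm 2 also works below it, at a cost that depends on $d$. Algorithm 3 combines a pool of rules.

### A. Duality-Gap Trigger

Each site keeps a *witness* $g_i$, which is a loss it has observed. It alarms when its current local gap exceeds that of the witness by a margin. When the witnesses together have too large a gap, $z$ takes a Polyak step [15].

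For $\delta\in(0,1]$, set
$$E=\beta^\ast\varepsilon,\qquad\zeta=\delta E/2,\qquad K=48\kappa/\delta^2 .$$
Write $\psi=\psi_g(z)$, $\gamma=(\psi-E)/(4\kappa\psi)$, $v_i=v_{g_i}(c_i)$ and $\bar v=\frac1M\sum_iv_i$. A *step* is the update
$$w\leftarrow w-\frac{\gamma}{\mu M}\sum_i\nabla g_i(w),\qquad c_i\leftarrow c_i-\gamma L(v_i-\bar v).\tag{2}$$
A *restart* sets $w\leftarrow\arg\min F_t$, $c_i\leftarrow\nabla f_{i,t}(w)$, $g\leftarrow f_t$ and $k\leftarrow0$. It makes $\psi_g(z)=0$.

**Algorithm 1** Duality-Gap Trigger

In slot 1, restart and deploy $w$. In each later slot $t$:

1. Site $i$ alarms if $D(f_{i,t};w,c_i)>D(g_i;w,c_i)+\zeta$.
2. If any site alarms, each site with $D(f_{i,t};w,c_i)>D(g_i;w,c_i)$ sets $g_i\leftarrow f_{i,t}$.
3. In that aggregation, while $\psi_g(z)>E+\zeta$: restart if $k+1>K$; otherwise apply (2), then set $k\leftarrow k+1$ and $g\leftarrow f_t$.
4. Deploy $w$.

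A step exchanges $O(d)$ numbers per site. A restart is one federated training run, which we treat as exact. The witnesses stay at their sites.

### B. Directional Trigger

Let $\beta\ge36\kappa$, $m=\lfloor\beta/(36\kappa)\rfloor$ and $G=\sqrt{2L\varepsilon}$. Split the coordinates into at most $m$ blocks of size at most $\lceil d/m\rceil$. Take a maximal $1$-separated subset of the unit sphere of each block, and let $U$ consist of all these vectors and their negatives. Then
$$|U|\le2m\,3^{\lceil d/m\rceil},\qquad\max_{u\in U}\langle u,x\rangle\ge\frac{\|x\|}{2\sqrt m}\quad\text{for all }x.\tag{3}$$
The first bound is the usual volume estimate. For the second, some block of $x$ has norm at least $\|x\|/\sqrt m$, and unit vectors within distance 1 have inner product at least $1/2$.

Site $i$ keeps a witness $g_{i,u}$ for each $u\in U$. Write $a_{i,u}=\langle u,\nabla g_{i,u}(w)\rangle$ and $\bar a_u=\frac1M\sum_ia_{i,u}$. A *reset* sets every $g_{i,u}\leftarrow f_{i,t}$. A restart now sets $w\leftarrow\arg\min F_t$ and $k\leftarrow0$, and then resets.

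**Algorithm 2** Directional Trigger

In slot 1, restart and deploy $w$. In each later slot $t$:

1. Site $i$ alarms if $\langle u,\nabla f_{i,t}(w)\rangle>a_{i,u}+G$ for some $u\in U$.
2. If any site alarms, set $g_{i,u}\leftarrow f_{i,t}$ wherever this increases $a_{i,u}$.
3. In that aggregation, while $\bar a_u>2G$ for some $u$: restart if $k+1>2\kappa$; otherwise set $w\leftarrow w-\frac1{2LM}\sum_i\nabla g_{i,u}(w)$ and $k\leftarrow k+1$, and reset.
4. Deploy $w$.

### C. Voting Trigger

Fix a countable pool of rules $R$ with priors $p_R>0$, where $\sum_Rp_R\le1$. Let $\eta=\delta/(20\kappa)$.

At each of its own aggregations, Algorithm 3 brings a simulation of every rule on the true input up to date. Let $t_0$ be the latest such slot. Afterwards, each party continues its part of each simulation as if that rule has had no aggregation since $t_0$.

In slot $t>t_0$, a rule is *live* if its simulated server has made no call in $(t_0,t]$. Its simulated model is then denoted $w_R$. Site $i$ *flags* a rule if the rule is not live or if the simulated site $i$ has alarmed in $(t_0,t]$.

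**Algorithm 3** Voting Trigger

Start with weights $\omega_R=p_R$, and deploy $\arg\min F_1$ in slot 1. In each later slot $t$:

1. Site $i$ alarms if the rules it flags carry more than an $\eta$ fraction of the total weight.
2. If no site alarms, deploy the weighted mean of $w_R$ over the live rules.
3. Otherwise, halve the weight of every flagged rule, update the simulations, and deploy $\arg\min F_t$.

The weight update is that of Weighted Majority [16]. The difficulty is safety. Different sites may flag different rules, so *every* rule may have alarmed while Algorithm 3 stays silent.

The simulations can require long messages. For an infinite pool, the algorithm is an information-theoretic construction.

## IV. Performance Analysis

**Preliminaries:** For $F\in\mathcal F$ with minimizer $v$, we use the standard inequalities
$$\frac\mu2\|w-v\|^2\le\operatorname{gap}(F,w),\qquad\frac{\|\nabla F(w)\|^2}{2L}\le\operatorname{gap}(F,w)\le\frac{\|\nabla F(w)\|^2}{2\mu}.\tag{4}$$
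For $f\in\mathcal F$, the conjugate $f^*$ is $(1/L)$-strongly convex with gradient $v_f$. We also use two published results.

**Proposition 1** ([17], Theorem II.13). *Let $X$ be a $d\times n$ matrix of independent standard Gaussians, and let $s>0$. Then $\Pr[\|X\|>\sqrt d+\sqrt n+s]\le e^{-s^2/2}$. If $n=1$, then also $\Pr[\|X\|<\sqrt d-1-s]\le e^{-s^2/2}$.*

**Proposition 2** (positive semidefinite Grothendieck inequality [18, 19]). *Let $C$ be positive semidefinite with $C_{ii}\le1$, and let $y_1,\dots,y_M\in\mathbb R^d$. Then*
$$\sum_{i,j}C_{ij}\langle y_i,y_j\rangle\le\frac\pi2\max_{s\in\{\pm1\}^M}\Big\|\sum_is_iy_i\Big\|^2 .$$

**Analysis Overview:** Lemma 1 identifies the benchmark, and Lemma 2 is the structural step. Theorems 1 and 2 together give the threshold, which is our main result. Theorem 3 determines the exponent in an intermediate range. Theorems 4 and 5 concern pools. Throughout, $\delta\in(0,1]$.

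**Lemma 1.** *On every input, $\mathrm{OPT}$ equals the minimum cost of a rule.*

*Proof.* See Section IV-A. By freezing sites. □

**Lemma 2.** *For every certificate $(w,Z_1,\dots,Z_M)$ with finite nonempty zones, there are $c_1,\dots,c_M$ with $\sum_ic_i=0$ and*
$$\frac1M\sum_i\max_{f\in Z_i}D(f;w,c_i)\le\beta^\ast\varepsilon .$$

*Proof.* See Section IV-B. By testing the certificate on a random profile. □

**Theorem 1.** *Algorithm 1 is $(1+\delta)\beta^\ast\varepsilon$-safe and costs at most $200\kappa M\delta^{-3}\cdot\mathrm{OPT}$, in every dimension.*

*Proof.* See Section IV-C. By Lemma 2. □

**Theorem 2.** *(a) Let $1\le\beta<\beta^\ast$, so that*
$$\Delta=\sqrt{\frac{\kappa}{\beta+\kappa-1}}-\frac1{\sqrt M}>0 .$$
*Every protocol at accuracy $\beta$, even a randomized one, has ratio at least $e^{\Delta^2d/37}/(18M)$.*

*(b) If $\beta\ge\beta^\ast$ and $d\ge M$, every deterministic protocol at accuracy $\beta$ has ratio at least $M\beta^\ast/\beta-1$.*

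*Proof.* See Section IV-D. By nearly orthogonal bursts. □

**Theorem 3.** *For $\beta\ge36\kappa$, Algorithm 2 has ratio at most $3\beta Me^{80\kappa d/\beta}$ at accuracy $\beta$. If also $\beta\le\kappa M/5$, every protocol at accuracy $\beta$ has ratio at least $e^{\kappa d/(153\beta)}/(18M)$.*

*Proof.* See Section IV-E. By (3) and Theorem 2. □

**Theorem 4.** *Algorithm 3 is $(1+\delta)\varepsilon$-safe. For every input and every rule $R$ in the pool, its cost is at most*
$$1+\frac{40\kappa}{\delta}\Big(\operatorname{cost}(R)\ln2+\ln\frac1{p_R}\Big).$$

*Proof.* See Section IV-F. By Proposition 2. □

**Corollary 1.** *Fix a library of at most $2^b$ certificates. There is a deterministic $(1+\delta)\varepsilon$-safe protocol that costs at most $1+28(\kappa/\delta)(b+2)S$ whenever the input splits into $S$ intervals, each certified from the library.*

*Proof.* See Section IV-F. By Theorem 4. □

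**Theorem 5.** *Let $\kappa/\delta\ge2$ and $k=\min\{M,\lfloor\kappa/(2\delta)\rfloor\}$. In every dimension there is a pool of $k$ rules with the following property. If a deterministic $(1+\delta)\varepsilon$-safe protocol costs at most $r\min_R\operatorname{cost}(R)+r_0$ on every input, then $r\ge k/2$.*

*Proof.* See Section IV-G. By rules that watch disjoint groups of sites. □

### A. Proof of Lemma 1

Run a rule on the input. Let $[t_0,t]$ be a maximal interval whose only aggregation is at $t_0$, and choose any $t_1,\dots,t_M$ in it. Modify the input so that site $i$ keeps the loss $f_{i,t_i}$ after slot $t_i$.

By induction on slots, the modified run has no aggregation in $(t_0,t]$. Indeed, the server and the sites not yet frozen have their original views, and frozen sites are silent. So the server deploys the same $w_t$, and safety gives
$$\operatorname{gap}\big((f_{1,t_1},\dots,f_{M,t_M}),w_t\big)\le\varepsilon .$$
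The interval is therefore certified. Hence the rule costs at least $\mathrm{OPT}$.

Conversely, hard-wire an optimal partition and its certificates. The server calls at the start of each interval and installs its certificate. A site alarms when it leaves its zone. If a profile ever lies outside the current certificate, or the input continues beyond $T$, switch permanently to the exact rule. This is a rule, and it costs $\mathrm{OPT}$ on the given input. □

### B. Proof of Lemma 2

Minimize
$$\Phi(c)=\frac1M\sum_i\max_{f\in Z_i}D(f;w,c_i)$$
subject to $\sum_ic_i=0$. A minimizer $c$ exists by strong convexity. At $c$, some subgradient is orthogonal to the constraint space, so its $M$ blocks are equal.

We have $\nabla_cD(f;w,c)=v_f(c)-w$, and the subdifferential of a finite maximum is the convex hull of the active gradients. Hence there are a vector $\bar x$ and distributions $P_i$, each supported on the losses that attain the $i$-th maximum, such that
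$$\mathbb E_{f\sim P_i}[v_f(c_i)-w]=\bar x\quad\text{for every }i .$$

Draw $f_i\sim P_i$ independently, and set
$$h_i=f_i-\langle c_i,\cdot\rangle,\qquad x_i=v_{f_i}(c_i)-w,\qquad D_i=h_i(w)-h_i(w+x_i).$$
Then $\sum_iD_i=M\Phi(c)$ for every outcome. Put $\alpha=1/\beta^\ast$ and consider the random point
$$v=w+\alpha\bar x+\alpha\sum_j(x_j-\bar x).$$

For each $i$ we can write $v=w+\alpha x_i+r_i$, where $r_i=\alpha\sum_{j\ne i}(x_j-\bar x)$. The vector $r_i$ has mean zero and is independent of $f_i$. Its summands are independent, so $\mathbb E\|r_i\|^2\le\alpha^2\sum_{j\ne i}\mathbb E\|x_j\|^2$. Smoothness gives
$$\mathbb E\,h_i(v)\le\mathbb E\,h_i(w+\alpha x_i)+\frac{L\alpha^2}2\sum_{j\ne i}\mathbb E\|x_j\|^2 .$$
Strong convexity gives
$$h_i(w+\alpha x_i)\le h_i(w)-\alpha D_i-\frac\mu2\alpha(1-\alpha)\|x_i\|^2 .$$
Combining these and summing over $i$,
$$\mathbb E\sum_i\big(h_i(w)-h_i(v)\big)\ge\alpha M\Phi(c)+\frac\alpha2\big(\mu(1-\alpha)-L\alpha(M-1)\big)\sum_i\mathbb E\|x_i\|^2 .$$

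The last term vanishes because $\alpha=1/(1+(M-1)\kappa)$. On the left, $\sum_ih_i=\sum_if_i$, and every outcome lies in the certificate. The left side is therefore at most $M\varepsilon$. Hence $\Phi(c)\le\varepsilon/\alpha=\beta^\ast\varepsilon$. □

### C. Proof of Theorem 1

**Safety.** The loop in Line 3 terminates, since a restart makes $\psi_g(z)=0$. At the end of every slot, $\psi_g(z)\le E+\zeta$ and $D(f_{i,t};w,c_i)\le D(g_i;w,c_i)+\zeta$ for all $i$. By (1),
$$\operatorname{gap}(f_t,w)\le E+2\zeta=(1+\delta)\beta^\ast\varepsilon .$$

**Geometry.** Give $\mathcal Z$ the inner product whose norm is
$$\|z\|_{\mathcal Z}^2=\mu\|w\|^2+\frac1{ML}\sum_i\|c_i\|^2 .$$
Each $\psi_g$ is 1-strongly convex in this norm. Its gradient in $\mathcal Z$ has $w$-component $\frac1{\mu M}\sum_i\nabla g_i(w)$ and $c_i$-component $L(v_i-\bar v)$. So (2) is the update $z\leftarrow z-\gamma\nabla\psi_g(z)$.

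Use $\sum_ic_i=0$, Jensen's inequality, and the fact that a mean minimizes the sum of squared distances. This gives
$$\|\nabla\psi_g(z)\|_{\mathcal Z}^2\le\frac1{\mu M}\sum_i\|\nabla g_i(w)-c_i\|^2+\frac LM\sum_i\|v_i-w\|^2\le4\kappa\,\psi_g(z),\tag{5}$$
where the last inequality applies (4) to each $g_i-\langle c_i,\cdot\rangle$.

**Number of phases.** A *phase* runs from one restart to the next, or to the end of the input. We claim that two consecutive restarts cannot lie in the same certified interval.

Suppose they do. Apply Lemma 2 with $Z_i$ equal to the set of losses that site $i$ sees in the interval. It gives $z^\ast\in\mathcal Z$ with $\psi_g(z^\ast)\le E$ for every witness profile $g$ of the phase. The first restart produces a zero $z^0$ of the nonnegative function $\psi_g$ for one such $g$. Strong convexity then gives $\|z^0-z^\ast\|_{\mathcal Z}^2\le2E$.

Consider a step from $z$ to $z'$, with $\psi=\psi_g(z)>E+\zeta$. By convexity and (5),
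$$\|z'-z^\ast\|_{\mathcal Z}^2\le\|z-z^\ast\|_{\mathcal Z}^2-2\gamma(\psi-E)+4\kappa\gamma^2\psi=\|z-z^\ast\|_{\mathcal Z}^2-\frac{(\psi-E)^2}{4\kappa\psi}.$$
The function $(\psi-E)^2/\psi$ increases for $\psi>E$, so it is at least $\zeta^2/(E+\zeta)\ge\delta^2E/6$. Each step thus reduces the squared distance by at least $\delta^2E/(24\kappa)$.

This applies to the $k$ executed steps, and also to the step that the second restart replaces. Hence $k+1\le48\kappa/\delta^2=K$, contrary to the restart condition. The claim follows, so there are at most $\mathrm{OPT}$ phases.

**Cost of a phase.** The steps divide a phase into at most $K+1$ *stages*, in each of which $z$ is fixed. Charge each aggregation after slot 1 to the stage in which its alarm is raised.

Each such aggregation increases $\sum_iD(g_i;w,c_i)$ by more than $\zeta$. This sum is nonnegative, and the stage ends when it exceeds $M(E+\zeta)$. A stage is therefore charged at most $M(E+\zeta)/\zeta+1\le4M/\delta$. The total cost is at most
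$$1+\frac{49\kappa}{\delta^2}\cdot\frac{4M}\delta\cdot\mathrm{OPT}\le\frac{200\kappa M}{\delta^3}\,\mathrm{OPT}.\qquad\square$$

### D. Proof of Theorem 2

For a unit vector $u$ and an amplitude $\rho>0$, define
$$q_0(w)=\frac L2\|w\|^2,\qquad q_u^\pm(w)=q_0(w)-\frac{L-\mu}2\langle u,w\rangle^2\mp\rho\langle u,w\rangle .$$
These losses lie in $\mathcal F$. A *$u$-burst* is a profile in which one site has $q_u^+$ or $q_u^-$ and all others have $q_0$. There are $2M$ such profiles.

**Lemma 3.** *Suppose $\rho^2/(2\mu)>\beta\varepsilon$. Fix a $\beta\varepsilon$-safe protocol, a nonempty input prefix and a unit vector $u$. Some $u$-burst in the next slot causes an aggregation with probability at least $1/(6M)$. If the protocol is deterministic, some $u$-burst causes one with certainty.*

*Proof.* Let $\mathcal E$ be the event, over all coins, that none of the $2M$ bursts would cause an aggregation. On $\mathcal E$, the server does not call, and every site is silent on both $q_u^+$ and $q_u^-$. So the profiles $(q_u^+,\dots,q_u^+)$ and $(q_u^-,\dots,q_u^-)$ both pass silently and receive the same model $w$.

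Their gaps are at least $\frac\mu2(\langle u,w\rangle\mp\rho/\mu)^2$, and one of these is at least $\rho^2/(2\mu)>\beta\varepsilon$. On $\mathcal E$, the protocol thus fails on one of two fixed inputs. Hence $\Pr[\mathcal E]\le2/3$, and $\mathcal E$ is impossible for a deterministic protocol. A union bound over the bursts finishes the proof. □

**Lemma 4.** *Let $u_1,\dots,u_N$ be unit vectors, $n=\min\{N,M\}$ and $1\le\Lambda\le M$. Suppose that $\|\sum_{j\in J}u_ju_j^\top\|\le\Lambda$ whenever $|J|\le n$, and that*
$$\beta<B:=\frac Mn\Big(1+\kappa\Big(\frac M\Lambda-1\Big)\Big).$$
*Then every protocol at accuracy $\beta$ has ratio at least $N/(6M)$. Every deterministic one has ratio at least $N$.*

*Proof.* Choose $\rho$ with $\rho^2/(2\mu)=B\varepsilon$. Give all sites $q_0$ in slot 1, and continue in blocks of $N$ slots. In the $j$-th slot of a block, use the $u_j$-burst from Lemma 3. This input depends on the protocol but not on its coins. Each block has expected cost at least $N/(6M)$, and cost $N$ for a deterministic protocol.

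We show that the model $w=0$ certifies each block. Let each site choose $q_0$ or any loss that it sees in the block. Each index $j$ is shown to only one site, so the chosen bursts have distinct indices. These form a set $J$ with $|J|\le n$. The average loss is $\frac12w^\top Hw-\langle y,w\rangle$, where
$$H=LI-\frac{L-\mu}M\sum_{j\in J}u_ju_j^\top,\qquad y=\frac\rho M\sum_{j\in J}\pm u_j .$$
We have $H\succeq(L-(L-\mu)\Lambda/M)I$ and $\|y\|^2\le\rho^2\Lambda n/M^2$. The gap at 0 is therefore
$$\frac12y^\top H^{-1}y\le\frac{\rho^2}{2\mu}\cdot\frac{n/M}{1+\kappa(M/\Lambda-1)}=\varepsilon .$$
So $\ell$ blocks give $\mathrm{OPT}\le\ell+1$. Let $\ell\to\infty$. □

**Part (a).** Put $\theta=\kappa/(\beta+\kappa-1)\le1$. The condition $\beta<\beta^\ast$ is equivalent to $\theta M>1$. The condition $\beta<B$ in Lemma 4 holds whenever $\Lambda<\theta M$.

If $e^{\Delta^2d/37}<3$, apply Lemma 4 with $N=\Lambda=1$. Otherwise, let
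$$N=\lfloor e^{\Delta^2d/37}\rfloor\ge3,\qquad a=\sqrt{(\ln N)/d}<\Delta/6<1/6 .$$
Draw a $d\times N$ standard Gaussian matrix and apply Proposition 1 twice, using $\ln N\ge1$.

- Take $s=2\sqrt{\ln N}$. Except with probability $1/N$, every column has norm at least $\sqrt d\,(1-3a)$.
- Take $s=2\sqrt{M\ln N}$. There are at most $N^M$ nonempty sets of at most $M$ columns. Except with probability $N^{-M}$, each such submatrix has operator norm at most $\sqrt d\,(1+3a\sqrt M)$.

Both events hold for some matrix. Its normalized columns satisfy the norm hypothesis of Lemma 4 with
$$\sqrt{\frac\Lambda M}=\frac{M^{-1/2}+3a}{1-3a}<\sqrt\theta .$$
The inequality holds because $3a+3a\sqrt\theta\le6a<\Delta$. So the ratio is at least $N/(6M)\ge e^{\Delta^2d/37}/(18M)$.

**Part (b).** Let $N=\lceil M\beta^\ast/\beta\rceil-1<M$. If $N=0$, there is nothing to prove. Otherwise take $N$ orthonormal vectors and $\Lambda=1$. Then $B=M\beta^\ast/N>\beta$, and Lemma 4 applies. □

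**Remark.** For any fixed $\beta$ and $M\ge2$, a large enough $\kappa$ gives $\beta<\beta^\ast$. So for smooth convex losses with no bound on the condition number, the ratio is exponential in $d$ at every fixed accuracy factor, already with two sites.

### E. Proof of Theorem 3

**Safety.** At the end of each slot, $\langle u,\nabla F_t(w)\rangle\le\bar a_u+G\le3G$ for all $u\in U$. By (3), $\|\nabla F_t(w)\|\le6\sqrt m\,G$. By (4), the gap is at most $36m\kappa\varepsilon\le\beta\varepsilon$.

**Number of phases.** Suppose two consecutive restarts lie in an interval certified by a model $w^\ast$. After the first, $\|w-w^\ast\|^2\le2\varepsilon/\mu$ by (4).

At a step, let $F$ be the average of the witnesses used, and let $y=\nabla F(w)$. Then $\|y\|\ge\bar a_u>2G$, and
$$\langle y,w-w^\ast\rangle\ge F(w)-F(w^\ast)\ge\frac{\|y\|^2}{2L}-\varepsilon .$$
The step reduces $\|w-w^\ast\|^2$ by
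$$\frac{\langle y,w-w^\ast\rangle}L-\frac{\|y\|^2}{4L^2}\ge\frac{\|y\|^2}{4L^2}-\frac\varepsilon L>\frac\varepsilon L .$$
As in Section IV-C, this forces $k+1\le2\kappa$ at the second restart, a contradiction. Hence there are at most $\mathrm{OPT}$ phases, each with at most $2\kappa+1$ stages.

**Cost of a stage.** Consider a stage in which an alarm is raised. At its start, $\bar a_u\le2G$ and $\bar a_{-u}=-\bar a_u$ for all $u$, so $\bar a_u\ge-2G$. Each aggregation increases $\sum_{i,u}a_{i,u}$ by more than $G$. The stage is therefore charged at most $4M|U|+1$.

Since $\beta/(72\kappa)\le m\le\beta/(36\kappa)$, the ratio is at most
$$(2\kappa+1)(4M|U|+1)\le30\kappa Mm\,3^{\lceil d/m\rceil}\le3\beta M\,3^{72\kappa d/\beta}\le3\beta Me^{80\kappa d/\beta}.$$

**Lower bound.** If $36\kappa\le\beta\le\kappa M/5$, then $\theta\ge36\kappa/(37\beta)>4/M$. Hence $\Delta^2\ge\theta/4\ge9\kappa/(37\beta)$. Theorem 2(a) gives the claim. □

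### F. Proofs of Theorem 4 and Corollary 1

**Lemma 5.** *Let $f^0$ and $f$ be profiles. Let $(W,A)$ be a random pair consisting of a model and a set of sites, with $\Pr[i\notin A]\le\eta=\delta/(20\kappa)$ for every $i$. Suppose that, in every outcome and for every $S\subseteq A$, the model $W$ has gap at most $\varepsilon$ on the profile that uses $f_i$ for $i\in S$ and $f_i^0$ elsewhere. Then $\bar w=\mathbb EW$ satisfies $\operatorname{gap}(f,\bar w)\le(1+\delta)\varepsilon$.*

*Proof.* For $a\in[0,1]^M$, define
$$F^a=\frac1M\sum_i\big((1-a_i)f_i^0+a_if_i\big)\in\mathcal F .$$
The gap of $F^a$ at a fixed point is convex in $a$. Hence $\operatorname{gap}(F^a,W)\le\varepsilon$ whenever $a$ is supported on $A$. Taking $a=0$ shows that $W$ is bounded and, by convexity in the model, that $\operatorname{gap}(F^0,\bar w)\le\varepsilon$.

*Step 1: averaging.* Put $\lambda=1-\eta$ and
$$\xi_i=\frac{\lambda\,\mathbf 1[i\in A]}{\Pr[i\in A]}\in[0,1].$$
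Each $\xi_i$ has mean $\lambda$, and therefore variance at most $\lambda\eta$. Define
$$y_i=\frac{\nabla f_i(\bar w)-\nabla f_i^0(\bar w)}M,\qquad\Gamma=\max_{s\in\{\pm1\}^M}\Big\|\sum_is_iy_i\Big\| .$$

Fix a set $S$ of sites. Let $a_i=\xi_i$ on $S$ and $a_i=0$ elsewhere, so that $a$ is supported on $A$ and has mean $\lambda\mathbf 1_S$. Then
$$\nabla F^a(\bar w)=\nabla F^{\lambda\mathbf 1_S}(\bar w)+Y,\qquad Y=\sum_{i\in S}(\xi_i-\lambda)y_i .$$
For every fixed $v$, strong convexity and completing the square give
$$\begin{aligned}\varepsilon&\ge F^a(W)-F^a(v)\\&\ge F^a(\bar w)-F^a(v)+\langle\nabla F^{\lambda\mathbf 1_S}(\bar w)+Y,W-\bar w\rangle+\frac\mu2\|W-\bar w\|^2\\&\ge F^a(\bar w)-F^a(v)+\langle\nabla F^{\lambda\mathbf 1_S}(\bar w),W-\bar w\rangle-\frac{\|Y\|^2}{2\mu}.\end{aligned}$$
The last inner product has mean zero. Proposition 2, applied to the covariance matrix of $a$ divided by $\lambda\eta$, gives $\mathbb E\|Y\|^2\le\frac\pi2\lambda\eta\Gamma^2$. Taking expectations,
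$$\operatorname{gap}(F^{\lambda\mathbf 1_S},\bar w)\le\varepsilon':=\varepsilon+\frac{\pi\lambda\eta\Gamma^2}{4\mu}\quad\text{for every }S.\tag{6}$$

*Step 2: bounding $\Gamma$.* Given signs $s$, let $S=\{i:s_i=1\}$. Then
$$\lambda\sum_is_iy_i=\nabla F^{\lambda\mathbf 1_S}(\bar w)-\nabla F^{\lambda\mathbf 1_{S^c}}(\bar w).$$
By (4) and (6), $\lambda^2\Gamma^2\le8L\varepsilon'$. Since $\lambda\ge0.95$,
$$\varepsilon'\le\varepsilon+\frac{2\pi\kappa\eta}\lambda\,\varepsilon'\le\varepsilon+\frac\delta3\,\varepsilon' .$$
Thus $\varepsilon'\le(1+\delta/2)\varepsilon$.

*Step 3: removing $\lambda$.* Let $v$ minimize $F^{\mathbf 1}$, and let $e=\operatorname{gap}(f,\bar w)$. By smoothness and (4),
$$F^0(v)-F^0(\bar w)\le\sqrt{2L\varepsilon}\sqrt{2e/\mu}+\kappa e\le\varepsilon+2\kappa e .$$
Since $F^{\lambda\mathbf 1}=\lambda F^{\mathbf 1}+\eta F^0$, inequality (6) gives $\lambda e\le\varepsilon'+\eta(\varepsilon+2\kappa e)$. Therefore
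$$e\le\frac{1+0.55\,\delta}{1-0.15\,\delta}\,\varepsilon\le(1+\delta)\varepsilon.\qquad\square$$

**Safety in Theorem 4.** Aggregation slots have gap zero, so consider a silent slot $t$. Draw a live rule $R$ with probability proportional to its weight. Let $W=w_R$, and let $A$ be the set of sites that do not flag $R$.

Let $x$ be the weight fraction of the rules that are not live. Every site flags these rules, so $x\le\eta$ and
$$\Pr[i\notin A]\le\frac{\eta-x}{1-x}\le\eta .$$

For $S\subseteq A$, consider the input that follows the true one at the sites in $S$ and freezes all other sites after $t_0$. On this input, $R$ has no aggregation in $(t_0,t]$. Its server does not call, the sites in $S$ behave as in the simulation, and the frozen sites are silent. So $R$ deploys $w_R$, which has gap at most $\varepsilon$ because $R$ is safe. Lemma 5 now applies with $f^0=f_{t_0}$ and $f=f_t$.

**Cost in Theorem 4.** A rule flagged in slot $t$ has an aggregation in $(t_0,t]$ on the true input. Otherwise its true run would agree with the simulation, and the flag would be an actual alarm or call. Hence $\omega_R\ge p_R2^{-\operatorname{cost}(R)}$ throughout.

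Each aggregation of Algorithm 3 after slot 1 multiplies the total weight by at most $1-\eta/2$. After $n$ of them,
$$p_R2^{-\operatorname{cost}(R)}\le e^{-\eta n/2}.$$
Taking logarithms proves the bound. □

**Proof of Corollary 1.** For each list of $S\ge1$ library certificates, define a rule with prior $2^{-(b+1)S}$. These priors sum to at most 1. In slot 1, and whenever a site leaves its zone, the rule advances to the next list entry that contains the current profile and deploys its model. If there is no such entry, it switches to the exact rule.

Take the list that certifies the given partition. By induction, the installed index never exceeds the index of the current interval. Indeed, a violation can occur only when the installed index is strictly smaller, and then the current interval's entry is still available. The installed index increases at every aggregation, so this rule costs at most $S$. Apply Theorem 4, using $40\ln2<28$. □

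### G. Proof of Theorem 5

Let $x_0=\delta/\kappa\le1/2$. Choose $k$ disjoint groups of $\lceil x_0M\rceil$ sites each. They exist because this size is either 1 or at most $2x_0M$. Fix a unit vector $u$, and use the losses of Section IV-D with
$$\frac{\rho^2}{2\mu}=\big(1+x_0(\kappa+1)\big)\varepsilon>(1+\delta)\varepsilon .$$

For each $j$, give the sites in group $j$ the zone $\{q_0\}$, and give all other sites the zone $\{q_0,q_u^+,q_u^-\}$. In any profile from these zones, a fraction $x\le1-x_0$ of the sites differ from $q_0$. The gap at 0 is then at most
$$\frac{\rho^2}{2\mu}\cdot\frac{x^2}{1+(1-x)(\kappa-1)}\le\frac{(1+x_0(\kappa+1))(1-x_0)^2}{1+x_0(\kappa-1)}\,\varepsilon\le(1+2x_0)(1-x_0)^2\varepsilon\le\varepsilon .$$
So these zones and the model 0 form a certificate. At each aggregation, rule $R_j$ installs this certificate if it contains the current profile. Otherwise $R_j$ acts as the exact rule until its next aggregation.

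Give all sites $q_0$ in slot 1, and play $n$ rounds of two slots. In the first slot of a round, use a $u$-burst that forces the online protocol to aggregate, as provided by Lemma 3. In the second, return all sites to $q_0$.

The online protocol pays at least $n$. In each round, only the rule whose group contains the bursting site can aggregate, and it does so twice. Some rule therefore pays at most $1+2n/k$. Letting $n\to\infty$ gives $r\ge k/2$. □

## V. Related Work

We group the closest work into three areas.

### A. Triggers for Telemetry and Federated Learning

Jin et al. [1] combine difference-triggered telemetry, an aggregation quota and competitive analysis, which suggested our question. Kamp et al. [5] synchronize when local models diverge, and bound communication in terms of cumulative loss. Theologitis et al. [6] trigger on estimates of the variance between models. LAG [7] reuses stale gradients for a fixed objective. CoCoA [13] certifies accuracy by duality gaps. COLA [14] gives local certificates and suggests using them as new data arrive. Our balancing of a step length against curvature in Lemma 2 resembles the CoCoA analysis.

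These works analyze particular triggers or certificates. Lemma 2 bounds what local duality gaps lose against every possible certificate, and Theorem 2 shows that no dimension-free protocol can lose less.

### B. Distributed Monitoring

Geometric monitoring [2] replaces a global condition by local ones. Keren et al. [3] fit different safe zones to different sites, and Gabel et al. [4] monitor least-squares models. Functional monitoring [20] studies worst-case communication. Yi and Zhang [8] give competitive algorithms for tracking a vector seen by one observer, and Usami [21] proves lower bounds when a reset must use the current observation. Davis et al. [9] study online reallocation of a scalar budget. Lam et al. [10] and Mäcker et al. [11] compete with offline filters for dominance and top-$k$ queries.

Our benchmark follows this filter-based tradition. To our knowledge, no earlier work gives the accuracy threshold or the exponential dependence on dimension for competing with unrestricted zones.

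### C. Combining Online Algorithms

Weighted Majority [16] competes with a countable pool at an additive cost determined by a prior. Blum and Burch [22] use randomized expert methods to combine online algorithms on inputs fixed in advance.

Algorithm 3 must also be correct in every slot while each site sees only part of the evidence. It is deterministic, so its guarantee on the realized input holds even when traffic reacts to the deployed model. The new ingredient is Lemma 5, which avoids a union bound over the sites.

## VI. Conclusion

For smooth strongly convex losses, the threshold for competing with the best event-driven trigger at a dimension-free ratio is exactly $1+(M-1)\kappa$. Local duality gaps achieve such a ratio above the threshold. Below it, every protocol has a ratio exponential in the dimension. Against a fixed countable pool of rules, a deterministic vote needs only an accuracy factor $1+\delta$, and its ratio $O(\kappa/\delta)$ is optimal for deterministic protocols when $M\ge\kappa/\delta\ge2$. We have not determined the ratio at $\beta=\beta^\ast$, the precise exponent outside the range of Theorem 3, or the best dependence on $\kappa$ and $\delta$ in Theorem 1.
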